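# A short proof of bootstrap validity for testing synchronization of change-points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recent paper tests whether the coordinates of a multiple time series change their means at the same time, and calibrates the test by a Gaussian bootstrap. Its main theorem, the asymptotic validity of this test, is proved through a Komlós–Major–Tusnády-type approximation. We give a short proof of the whole theorem that uses the ordinary functional central limit theorem instead. If some coordinate has no change, the statistic and its bootstrap version share a continuous limit law, and the rejection probability tends to the nominal level. If every coordinate changes, the statistic falls below the tolerance built into the theorem, and the rejection probability tends to zero. The proof needs neither polynomial decay of the dependence nor trimming of the change-point estimates.

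**Keywords:** Change-point, Synchronization, CUSUM, Bootstrap, Functional central limit theorem

## 1 Introduction

Fix $d\ge2$, and suppose that we observe vectors $\mathbf X_i=\boldsymbol\mu_i+\mathbf e_i\in\mathbb R^d$, $1\le i\le n$. The errors $(\mathbf e_i)$ are stationary and centered, and each coordinate of the mean has at most one jump:

$$\mu_{ij}=\mu_j^L+\delta_j\mathbf 1\{i/n>\tau_j\},\qquad 1\le j\le d.\tag{1.1}$$

The locations $\tau_j\in(0,1)$ are fixed, while $\mu_j^L$ and $\delta_j$ may depend on $n$. Put $\mathcal V_0=\{j:\delta_j=0\}$ and $\mathcal V_1=\{j:\delta_j\neq0\}$. The hypothesis of synchronization is

$$H_0:\ \tau_1=\dots=\tau_d=:\tau,\tag{1.2}$$

where $\tau_j$ may be chosen freely for $j\in\mathcal V_0$.

A common break date is a frequent assumption in multivariate change-point analysis; see [3]. Oka and Perron [16] test it by a quasi-likelihood ratio. Manner and Otto [13] test it by projected and residual CUSUM statistics, which they analyze through a functional central limit theorem (FCLT). Our subject is the test introduced in [17], which compares the sum of the coordinatewise CUSUM maxima with the maximum of their sum. Theorem 4.1 of [17] shows that a Gaussian bootstrap controls its level, provided the critical value is raised by a tolerance $u_n\to0$ and the nominal level is lowered by $h_n\to0$.

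The proof in [17] is the only one we know. It makes every approximation error smaller than $u_n$, so every step needs a rate. It uses an optimal strong approximation for dependent vectors, developed from [4, 11]. It also uses rates for the pooled change-point estimate and the covariance estimate, a coupling of Gaussian samples from [14], and a comparison of CUSUM maximizers under perturbed means.

Our proof needs none of these. When $\mathcal V_0\ne\emptyset$, the statistic has a limit law without atoms, so weak convergence suffices. When $\mathcal V_0=\emptyset$, a second-moment bound shows that the statistic is $o_{\mathbb P}(u_n)$, so the bootstrap need not be analyzed. This also identifies the limiting rejection probability in each case. No result of [17] is used. Besides textbook facts about martingales, weak convergence and Brownian paths, we quote only Nelson's inequality, stated in (7.2), and only for the case in which no coordinate changes.

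### 1.1 Organization

Section 2 introduces the statistic and the assumptions. Section 3 gives the null limit and the consistency of the covariance estimate. Section 4 states the validity theorem and a companion result on power. The proofs are in Sections 6–8.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the $\mathcal L_q$ norm, and $\Rightarrow$ for weak convergence. A *path* is a continuous function $f:[0,1]\to\mathbb R^d$ with $f(0)=f(1)=0$. Paths carry the norm $\|f\|=\sum_j\sup_t|f_j(t)|$. Constants $C$ do not depend on $n$. The tools of weak convergence that we use can be found in [5].

## 2 Methodology

### 2.1 Test statistic for model (1.1)

For a sequence $x=(x_1,\dots,x_n)$ in $\mathbb R^d$, let $Q^x$ be the polygonal path with vertices

$$Q^x(k/n)=n^{-1/2}\sum_{i\le k}(x_i-\bar x),\qquad 0\le k\le n.$$

Fix $c\in[0,1/2)$, and set $I=[c,1-c]$ and $I_n=I\cap\{1/n,\dots,(n-1)/n\}$. The choice $c=0$ means no trimming. Let $\hat\tau_j$ and $\hat\tau$ be the smallest maximizers over $I_n$ of $|Q_j^{\mathbf X}|$ and $\sum_j|Q_j^{\mathbf X}|$, respectively. The statistic of [17] is $T_n=\Phi_n(Q^{\mathbf X})$, where

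$$\Phi_n(f)=\sum_j\max_{I_n}|f_j|-\max_{I_n}\sum_j|f_j|.$$

The functional $\Phi_n$ is nonnegative and 2-Lipschitz. It can also be written as

$$\Phi_n(f)=\min_{t\in I_n}\sum_jD_j(f,t),\qquad D_j(f,t)=\max_{I_n}|f_j|-|f_j(t)|\ge0.\tag{2.1}$$

We can therefore bound $T_n$ from above by inserting the true change-point for $t$. This is why no rate for $\hat\tau$ will be needed.

The CUSUM path of a single step is a multiple of the tent $g_s(t)=s\wedge t-st$. Indeed,

$$Q_j^{\mathbf X}=W_j+a_jg_{s_j},\qquad W=Q^{\mathbf e},\quad a_j=-\sqrt n\,\delta_j,\quad s_j=\lfloor n\tau_j\rfloor/n.\tag{2.2}$$

Fix $\kappa>0$ such that every $\tau_j$ lies in $(\kappa,1-\kappa)$. For $s\in[\kappa,1-\kappa]$,

$$g_s\ge0,\qquad g_s(s)\ge\kappa^2,\qquad g_s(s)-g_s(t)\ge\kappa|t-s|.\tag{2.3}$$

### 2.2 Dependence structure

Let $(\varepsilon_i)_{i\in\mathbb Z}$ be i.i.d. A process $(Y_i)$ is *causal* if $Y_i=H(\varepsilon_i,\varepsilon_{i-1},\dots)$ for a measurable $H$. Let $Y_{i,\{0\}}$ be $Y_i$ with $\varepsilon_0$ replaced by an independent copy. Following Wu [18], define

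$$\theta_{i,q}(Y)=\|Y_i-Y_{i,\{0\}}\|_q,\qquad\Theta_q(Y)=\sum_{i\ge0}\theta_{i,q}(Y).$$

The next two assumptions are in force throughout.

**Assumption 2.1.** *The errors are causal and centered, and $\|\mathbf e_0\|_p+\Theta_p(\mathbf e)<\infty$ for some $p>2$. With $\Gamma_k=\mathbb E[\mathbf e_0\mathbf e_k^\top]$, the matrix $\Sigma_\infty=\sum_{k\in\mathbb Z}\Gamma_k$ is positive definite.*

**Assumption 2.2.** *The sets $\mathcal V_0,\mathcal V_1$ are fixed, $\sqrt n|\delta_j|\to\infty$ for $j\in\mathcal V_1$, and every $\tau_j$ lies in $(c,1-c)$.*

Let $\mathbb B$ be the Brownian bridge with covariance $(s\wedge t-st)\Sigma_\infty$. The following facts are classical [9, 18]. We include their short proof.

**Lemma 2.1.** *(i) If $(Y_i)$ is real, causal, centered and in $\mathcal L_q$, with $1<q\le2$, then*

$$\Big\|\max_{k\le m}\Big|\sum_{i=1}^kY_i\Big|\Big\|_q\le C_q\,m^{1/q}\,\Theta_q(Y).$$

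*(ii) We have $\sum_k|\Gamma_k|<\infty$ and $W\Rightarrow\mathbb B$.*

### 2.3 Behavior of the CUSUM at a change-point

**Proposition 2.1.** *For $j\in\mathcal V_1$,*

$$D_j(Q^{\mathbf X},s_j)=O_{\mathbb P}(|a_j|^{-1})\qquad\text{and}\qquad\hat\tau_j-s_j=O_{\mathbb P}(a_j^{-2}).$$

The second bound is the familiar localization rate [2, 17]. The usual dyadic argument for it gives the first bound at the same time.

## 3 Approximation of null distribution of $T_n$

### 3.1 Weak limit

Under $H_0$, let $J=\{\tau\}$ if $\mathcal V_1\neq\emptyset$, and $J=I$ otherwise. Define

$$L(f)=\sum_{j\in\mathcal V_0}\max_I|f_j|-\max_J\sum_{j\in\mathcal V_0}|f_j|.\tag{3.1}$$

The next result will be applied both to the data and to the bootstrap sample.

**Proposition 3.1.** *Let $w_n\Rightarrow\mathbb B$ be random paths. Let $r_n\in I_n$ and $v_n\in\mathbb R^d$ be nonrandom, with $r_n\to\tau$, $v_{nj}=0$ for $j\in\mathcal V_0$, and $|v_{nj}|\to\infty$ for $j\in\mathcal V_1$. Then $f_n=w_n+v_ng_{r_n}$ satisfies*

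$$\Phi_n(f_n)\Rightarrow L(\mathbb B).$$

*If $\mathcal V_1\ne\emptyset$, the smallest maximizer $t_n$ of $\sum_j|f_{nj}|$ over $I_n$ tends to $\tau$ in probability.*

**Proposition 3.2.** *If $\mathcal V_0\ne\emptyset$, the law of $L(\mathbb B)$ has no atoms.*

**Remark 1.** We exclude positive atoms by slicing the Gaussian measure along lines, an elementary case of the stratification method [8]. When $\mathcal V_1=\emptyset$, an atom at zero would force two correlated bridges to share a maximizer. Cator [6] rules this out for Brownian motions by means of cone points. We use hypercontractivity instead, a tool applied to maximizers of correlated Gaussian fields by Chatterjee [7].

### 3.2 Estimation of $\Sigma_\infty$

We use the estimate of [17]. Let $\hat\mu_{\cdot j}\in\mathbb R^n$ be obtained by averaging $X_{\cdot j}$ separately over $i\le n\hat\tau_j$ and over $i>n\hat\tau_j$. This is done for every $j$, including $j\in\mathcal V_0$. Set

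$$\hat\Gamma_k=\frac1n\sum_{i=1}^{n-k}(\mathbf X_i-\hat{\boldsymbol\mu}_i)(\mathbf X_{i+k}-\hat{\boldsymbol\mu}_{i+k})^\top,\qquad\hat\Sigma=\hat\Gamma_0+\sum_{k=1}^{n-1}K(k/B_n)(\hat\Gamma_k+\hat\Gamma_k^\top).\tag{3.2}$$

**Assumption 3.1.** *The kernel $K$ is bounded, compactly supported and continuous at $0$, with $K(0)=1$. The bandwidth satisfies $B_n\to\infty$ and $B_nn^{2/p'-1}\to0$, where $p'=p\wedge4$.*

**Proposition 3.3.** *Under Assumption 3.1, $\hat\Sigma\xrightarrow{\mathbb P}\Sigma_\infty$, whether or not $H_0$ holds.*

As in [17], the proof first shows that the fitted means have total squared error $O_{\mathbb P}(1)$. Here this comes from viewing the fit as an orthogonal projection.

## 4 Bootstrap algorithm and theoretical validity

As in Theorem 4.1 of [17], the sets $\mathcal V_0$ and $\mathcal V_1$ are taken as known. The bootstrap has three steps.

1. For $j\in\mathcal V_0$, put $\tilde\mu_{ij}=\bar X_{\cdot j}$. For $j\in\mathcal V_1$, obtain $\tilde\mu_{\cdot j}$ by averaging $X_{\cdot j}$ separately over $i\le n\hat\tau$ and over $i>n\hat\tau$.
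2. Draw i.i.d. standard normal vectors $\mathbf Z_i$, independent of the data. Put $\mathbf X_i^*=\tilde{\boldsymbol\mu}_i+\hat\Sigma^{1/2}\mathbf Z_i$ and $T_n^*=\Phi_n(Q^{\mathbf X^*})$.
3. With $\mathbb P^*$ denoting probability given the data, compute $\hat b_\alpha=\inf\{b:\mathbb P^*(T_n^*\ge b)\le\alpha\}\ge0$.

If $\hat\Sigma$ is not positive semidefinite, replace it by the zero matrix. By Proposition 3.3, this event has vanishing probability.

Fix $\alpha\in(0,1)$ and nonnegative sequences $u_n\to0$ and $h_n\to0$. The rejection probability is

$$\pi_n=\mathbb P\big(T_n\ge\hat b_{\alpha-h_n}+u_n\big).$$

**Theorem 4.1.** *Let Assumptions 2.1, 2.2 and 3.1 hold, and suppose that $H_0$ is true.*

*(i) If $\mathcal V_0\neq\emptyset$, then $\pi_n\to\alpha$. This includes the choice $u_n=h_n=0$.*

*(ii) If $\mathcal V_0=\emptyset$ and $u_n\sqrt n\min_j|\delta_j|\to\infty$, then $\pi_n\to0$.*

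*In particular, $\limsup_n\pi_n\le\alpha$ whenever $u_n,h_n$ are positive and*

$$u_n^2\gg h_n^{-1}\big(B_n^{-1}+B_nn^{2/p'-1}\big)+h_n^{-2}\max_{j\in\mathcal V_1}(n\delta_j^2)^{-1}.\tag{4.1}$$

**Remark 2 (Comparison with [17]).** The last assertion is Theorem 4.1 of [17], and (4.1) is its condition (4.3). Our hypotheses are weaker. We do not require the polynomial decay in its condition (3.1), or a $\mathcal C^1$ kernel.

That paper also assumes that the change-point estimates almost surely stay away from $0$ and $1$, and suggests a restricted search to ensure this. Our case $c>0$ covers the restricted search. Our case $c=0$ covers the unrestricted statistic, without that assumption.

Our conventions lose no generality. If $d=1$, then $T_n=0<u_n$. If $\mathcal V_0$ varies with $n$, apply the proof to each of the finitely many subsequences on which it is constant.

The same tools give the counterpart of Theorem 4.2 of [17].

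**Theorem 4.2.** *Let Assumptions 2.1, 2.2 and 3.1 hold. If $\tau_j\ne\tau_l$ for some $j,l\in\mathcal V_1$, then $\pi_n\to1$.*

## 5 Conclusion

In fixed dimension, the validity of the synchronization test follows from weak convergence and moment bounds. When some coordinate has no change, the test has asymptotically exact level without any tolerance. When all coordinates change, our argument uses the tolerance $u_n$, as the original theorem does. We make no claim about the test with $u_n=0$ in that case, or about the high-dimensional extension in [17].

## 6 Proofs of Section 2

*Proof of Lemma 2.1.* (i) Let $\mathcal F_k=\sigma(\varepsilon_i:i\le k)$ and $\mathcal P_k=\mathbb E(\cdot\mid\mathcal F_k)-\mathbb E(\cdot\mid\mathcal F_{k-1})$. Then $Y_i=\sum_{r\ge0}\mathcal P_{i-r}Y_i$. Since $\mathcal P_0Y_r=\mathbb E(Y_r-Y_{r,\{0\}}\mid\mathcal F_0)$, we have $\|\mathcal P_{i-r}Y_i\|_q\le\theta_{r,q}(Y)$. For fixed $r$, the variables $\xi_i=\mathcal P_{i-r}Y_i$ are martingale differences. Apply Doob's inequality and the bound $\mathbb E|\sum\xi_i|^q\le2\sum\mathbb E|\xi_i|^q$ of [1], and sum over $r$.

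(ii) Orthogonality of the projections gives $|\Gamma_k|\le\sum_r\theta_{r,2}(\mathbf e)\theta_{r+|k|,2}(\mathbf e)$, which is summable in $k$. The $m$-dependent vectors $\mathbf e_i^{(m)}=\mathbb E(\mathbf e_i\mid\varepsilon_i,\dots,\varepsilon_{i-m})$ obey the classical FCLT. By Jensen's inequality and dominated convergence,

$$\Theta_2(\mathbf e-\mathbf e^{(m)})\le2\sum_{i\ge0}\min\big\{\theta_{i,2}(\mathbf e),\|\mathbf e_0-\mathbf e_0^{(m)}\|_2\big\}\to0\qquad(m\to\infty).$$

By (i), the uniform distance between the normalized partial sum processes of $\mathbf e$ and $\mathbf e^{(m)}$ therefore tends to zero in $\mathcal L_2$, uniformly in $n$. Hence the long-run covariances converge, and the FCLT passes to $\mathbf e$. The continuous mapping theorem gives $W\Rightarrow\mathbb B$. $\square$

*Proof of Proposition 2.1.* Write $w=W_j$, $a=a_j$, $s=s_j$ and $f=w+ag_s$. Changing signs if necessary, assume $a>0$. For large $n$ we have $s\in I_n$. Put $\lambda=\kappa a/2$ and

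$$R=\max_{t\in I_n}\big\{|w(t)-w(s)|-\lambda|t-s|\big\}.$$

With probability tending to one, $\kappa^2a>2\sup|w|$. On this event $f(s)>\sup|w|\ge-\min f$, so $f$ is positive at both $s$ and $\hat\tau_j$. Then (2.3) gives

$$D_j(Q^{\mathbf X},s)+\lambda|\hat\tau_j-s|=f(\hat\tau_j)-f(s)+\lambda|\hat\tau_j-s|\le R.$$

Both claims follow once we show that $\lambda R=O_{\mathbb P}(1)$.

Let $M(r)=\max\{|w(t)-w(s)|:t\in I_n,\ |t-s|\le r\}$. Up to sign, $w(t)-w(s)$ equals $n^{-1/2}$ times the sum of the errors between $ns$ and $nt$, minus $|t-s|\sqrt n\,\bar e_{\cdot j}$. Thus Lemma 2.1(i) gives $\mathbb EM(r)^2\le Cr$ for all $r>0$.

Suppose that $\lambda R>x>0$, and let $t$ attain $R$. Choose the integer $l\ge0$ with $2^l\le1+\lambda^2|t-s|/x<2^{l+1}$. Then $M(2^{l+1}x/\lambda^2)>2^lx/\lambda$. By Chebyshev's inequality,

$$\mathbb P(\lambda R>x)\le\sum_{l\ge0}\frac{C\,2^{l+1}x/\lambda^2}{4^lx^2/\lambda^2}=\frac{4C}x.\qquad\square$$

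## 7 Proofs of Section 3

We use the following standard property of a scalar Brownian bridge $\beta$.

**(B)** *Almost surely $|\beta|$ has a unique maximizer over $I$, and the law of this maximizer has no atoms.*

Uniqueness is Lemma 2.6 of [12], applied to $(t,\pm)\mapsto\pm\beta(t)$ for $t\in I\cap(0,1)$. A fixed $t$ is almost surely not the maximizer, because $\beta-\beta(t)$ takes both signs in each one-sided neighborhood of $t$.

### 7.1 Proof of Proposition 3.1

By Skorokhod's representation, we may assume that $\|w_n-\mathbb B\|\to0$ almost surely, and argue pathwise. If $\mathcal V_1=\emptyset$, then $f_n=w_n$, and the claim holds because $I_n$ becomes dense in $I$.

Let $\mathcal V_1\ne\emptyset$. For any set $A$ of coordinates, $\sum_{j\in A}|f_{nj}|$ is uniformly within $\|w_n\|$ of $g_{r_n}\sum_{j\in A}|v_{nj}|$. By (2.3), each of its maximizers $t$ over $I_n$ satisfies

$$\kappa|t-r_n|\sum_{j\in A}|v_{nj}|\le2\|w_n\|.$$

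Taking $A=\{1,\dots,d\}$ gives $t_n\to\tau$. Taking $A=\{j\}$ with $j\in\mathcal V_1$ shows that a maximizer $t_{nj}$ of $|f_{nj}|$ also tends to $\tau$.

For such $j$ and large $n$, the function $f_{nj}$ has the sign of $v_{nj}$ at both $t_{nj}$ and $r_n$. Since $g_{r_n}$ peaks at $r_n$,

$$D_j(f_n,r_n)\le|w_{nj}(t_{nj})-w_{nj}(r_n)|\to0.$$

The minimum in (2.1) is attained at $t_n$ and is at most the value at $r_n$. Therefore

$$\sum_{j\in\mathcal V_0}D_j(w_n,t_n)\le\Phi_n(f_n)\le\sum_{j\in\mathcal V_0}D_j(w_n,r_n)+o(1).$$

Both sides converge to $L(\mathbb B)$. $\square$

### 7.2 Proof of Proposition 3.2

The functional $L$ is nonnegative, positively homogeneous and 2-Lipschitz.

*No atom at $y>0$.* For a nonzero polygonal path $h$, let

$$E_h=\{f:L(f)=y,\ \|f-h\|<y/2\}.$$

Countably many of these sets cover $\{L=y\}$. For $f\in E_h$ and $x>0$,

$$L(f+xh)\ge L\big((1+x)f\big)-2x\|f-h\|>y.\tag{7.1}$$

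So $E_h$ meets each line parallel to $h$ at most once.

The variable $\eta=\int_0^1\dot h^\top\Sigma_\infty^{-1}\,d\mathbb B$ is a finite linear combination of increments of $\mathbb B$, and $\mathbb E[\eta\,\mathbb B(t)]=h(t)$. Hence $\eta$ is a nondegenerate normal variable, independent of $\mathbb B-\eta h/\mathbb E\eta^2$. Conditioning on the latter path gives $\mathbb P(\mathbb B\in E_h)=0$.

*No atom at $0$.* If $\mathcal V_1\ne\emptyset$, then $L(\mathbb B)=0$ forces the fixed point $\tau$ to maximize $|\mathbb B_j|$ for $j\in\mathcal V_0$. By (B), this has probability zero.

If $\mathcal V_1=\emptyset$, then $L(\mathbb B)=0$ forces $|\mathbb B_1|$ and $|\mathbb B_2|$ to have the same maximizer. Up to scale and sign, these two coordinates are $\beta$ and $\beta_\rho=\rho\beta+\sqrt{1-\rho^2}\,\beta'$, where $\beta,\beta'$ are independent standard bridges. Here $0\le\rho<1$, because $\Sigma_\infty$ is positive definite. Nelson's hypercontractive inequality ([15]; see [10, Chapter 5]), applied to an indicator, states that

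$$\mathbb P(\beta\in A,\ \beta_\rho\in A)\le\mathbb P(\beta\in A)^{2/(1+\rho)}\tag{7.2}$$

for every Borel set $A\subset C[0,1]$. By (B), we can cut $I$ into $m$ intervals, each containing the maximizer of $|\beta|$ with probability $1/m$. Applying (7.2) to each interval gives

$$\mathbb P\big(L(\mathbb B)=0\big)\le m^{1-2/(1+\rho)}\to0\qquad(m\to\infty).\qquad\square$$

### 7.3 Proof of Proposition 3.3

Fix $j$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the two orthogonal vectors $(1)_{i\le n}$ and $(\mathbf 1\{i\le n\hat\tau_j\}-\hat\tau_j)_{i\le n}$. Then $\hat\mu_{\cdot j}=\Pi X_{\cdot j}$. Moving the jump of $\mu_{\cdot j}$ to $n\hat\tau_j$ produces a vector in this span, at squared distance $a_j^2|\hat\tau_j-s_j|$ from $\mu_{\cdot j}$. Thus

$$|\hat\mu_{\cdot j}-\mu_{\cdot j}|^2=|\Pi\mu_{\cdot j}-\mu_{\cdot j}|^2+|\Pi e_{\cdot j}|^2\le a_j^2|\hat\tau_j-s_j|+n\bar e_{\cdot j}^{\,2}+\frac{W_j(\hat\tau_j)^2}{\hat\tau_j(1-\hat\tau_j)}.\tag{7.3}$$

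Lemma 2.1 shows that $n\bar e_{\cdot j}^{\,2}$ and $\|W\|$ are $O_{\mathbb P}(1)$. For $j\in\mathcal V_1$, Proposition 2.1 bounds the first term on the right and gives $\hat\tau_j\xrightarrow{\mathbb P}\tau_j$. For $j\in\mathcal V_0$, that term vanishes, and $\hat\tau_j$ maximizes $|W_j|$. By Lemma 2.1(ii) and (B), it then converges in law to the maximizer of $|\mathbb B_j|$, which lies in $(0,1)$ almost surely. In both cases (7.3) is $O_{\mathbb P}(1)$.

Let $\Gamma_k^\circ=n^{-1}\sum_{i=1}^{n-k}\mathbf e_i\mathbf e_{i+k}^\top$. Since $\sum_{i\le n}|\mathbf e_i|^2=O_{\mathbb P}(n)$, the Cauchy–Schwarz inequality and (7.3) give

$$\max_k|\hat\Gamma_k-\Gamma_k^\circ|=O_{\mathbb P}(n^{-1/2}).$$

For $k\ge0$, the process $Y_i=e_{i-k,j}e_{il}-(\Gamma_k)_{jl}$ is causal and centered. Hölder's inequality gives $\Theta_{p'/2}(Y)\le2\|\mathbf e_0\|_p\Theta_p(\mathbf e)$. By Lemma 2.1(i), uniformly in $k$,

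$$\mathbb E\big|\Gamma_k^\circ-(1-k/n)\Gamma_k\big|\le Cn^{2/p'-1}.$$

Only $O(B_n)$ lags enter (3.2), and $n^{-1/2}\le n^{2/p'-1}$. Hence

$$\hat\Sigma=\sum_{|k|<n}K(|k|/B_n)(1-|k|/n)\Gamma_k+O_{\mathbb P}(B_nn^{2/p'-1}).$$

The remainder is $o_{\mathbb P}(1)$, and the sum tends to $\Sigma_\infty$ by dominated convergence. $\square$

## 8 Proofs of Section 4

*Proof of Theorem 4.1.* Put $s=\lfloor n\tau\rfloor/n$ and $\hat b=\hat b_{\alpha-h_n}$.

(i) By (2.2) and Proposition 3.1, $T_n\Rightarrow L(\mathbb B)$. The bootstrap path has the same form as the data path:

$$Q^{\mathbf X^*}=\hat\Sigma^{1/2}Q^{\mathbf Z}+\tilde a\,g_{\hat\tau},\qquad\tilde a_j=0\ \text{ for }j\in\mathcal V_0.\tag{8.1}$$

If $\mathcal V_1=\emptyset$, the second term is absent. Otherwise $\hat\tau\xrightarrow{\mathbb P}\tau$ by Proposition 3.1. For $j\in\mathcal V_1$, the vectors $\tilde\mu_{\cdot j}$ and $X_{\cdot j}$ have equal sums on each side of $n\hat\tau$, so $\tilde a_jg_{\hat\tau}(\hat\tau)=Q_j^{\mathbf X}(\hat\tau)$. Consequently,

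$$|\tilde a_j|\ge|Q_j^{\mathbf X}(\hat\tau)|\ge|a_j|g_s(\hat\tau)-\|W\|\xrightarrow{\mathbb P}\infty.$$

Also $\hat\Sigma\xrightarrow{\mathbb P}\Sigma_\infty$ by Proposition 3.3.

Every subsequence has a further subsequence along which these convergences in probability hold almost surely. Along it, Donsker's theorem and Proposition 3.1, applied conditionally on the data, give $T_n^*\Rightarrow L(\mathbb B)$ almost surely. The function $G(x)=\mathbb P(L(\mathbb B)\ge x)$ is continuous by Proposition 3.2. Pólya's theorem therefore yields

$$\Delta_n:=\sup_x\big|\mathbb P^*(T_n^*\ge x)-G(x)\big|\xrightarrow{\mathbb P}0.$$

The probability $\mathbb P^*(T_n^*\ge x)$ exceeds $\alpha-h_n$ for $x<\hat b$, and does not exceed it for $x>\hat b$. So $|G(\hat b)-(\alpha-h_n)|\le\Delta_n$. As $G$ is uniformly continuous, $G(\hat b+u_n)\xrightarrow{\mathbb P}\alpha$. Moreover, $G(T_n)$ converges in law to a uniform variable on $[0,1]$. Since $G$ is nonincreasing,

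$$\mathbb P\big(G(T_n)<G(\hat b+u_n)\big)\le\pi_n\le\mathbb P\big(G(T_n)\le G(\hat b+u_n)\big),$$

and both bounds tend to $\alpha$.

(ii) By (2.1) and Proposition 2.1,

$$T_n\le\sum_jD_j(Q^{\mathbf X},s)=O_{\mathbb P}\Big(\frac1{\sqrt n\min_j|\delta_j|}\Big)=o_{\mathbb P}(u_n).$$

Since $\hat b\ge0$, we get $\pi_n\le\mathbb P(T_n\ge u_n)\to0$.

Finally, when $\mathcal V_0=\emptyset$, condition (4.1) and $h_n\to0$ imply $u_n\sqrt n\min_j|\delta_j|\to\infty$. Hence (i) and (ii) give the last assertion. $\square$

*Proof of Theorem 4.2.* The representation (8.1) does not depend on $H_0$. All coordinates of $\tilde ag_{\hat\tau}$ peak in absolute value at $\hat\tau$, so $\Phi_n(\tilde ag_{\hat\tau})=0$. The Lipschitz property gives $T_n^*\le2\|\hat\Sigma^{1/2}Q^{\mathbf Z}\|$. Since $\|Q^{\mathbf Z}\|$ is tight and $\hat\Sigma=O_{\mathbb P}(1)$, it follows that $\hat b_{\alpha-h_n}=O_{\mathbb P}(1)$. On the other hand, (2.1)–(2.3) give

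$$T_n\ge\Phi_n(Q^{\boldsymbol\mu})-2\|W\|\ge\kappa\,(|a_j|\wedge|a_l|)\,|s_j-s_l|-2\|W\|\xrightarrow{\mathbb P}\infty.\qquad\square$$
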